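# Witness Encryption with Quantum Ciphertexts from a Random Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Kabanets (CCC 2025) proved that witness encryption for NP is equivalent to a form of NP-hardness of improper learning. Against general adversaries, the known unconditional constructions of either use oracles with algebraic structure, such as generic multilinear maps or generic groups. We show that an unstructured oracle is enough when ciphertexts may be quantum states.

Our main result needs no computational assumption:

- in the quantum random oracle model, witness encryption with quantum ciphertexts exists for NP, and even for QMA.

Ciphertexts are products of single-qubit states, and honest parties query the oracle classically. Security holds against computationally unbounded adversaries making $2^\lambda$ superposition queries, where $\lambda$ is the security parameter. Both schemes come from an extractable quantum-state obfuscator for evasive branching programs in the same model.

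We give two applications:

- relative to a uniformly random oracle, improperly learning quantum oracle circuits from labeled quantum states is NP-hard under a deterministic witness-preserving reduction;
- if quantum-secure one-way functions exist in the plain model, then public-key, identity-based and attribute-based encryption (for policies of bounded size) exist in the quantum random oracle model, with classical keys and quantum ciphertexts.

**2012 ACM Subject Classification** Theory of computation → Computational complexity and cryptography

**Keywords and phrases** witness encryption, quantum random oracle, conjugate coding, NP-hardness of learning

## 1 Introduction and Background

Every encryption scheme poses a learning problem. Ciphertexts are the examples, plaintexts are the labels, and decryption is the concept. Goldberg and Kabanets [13] showed that for witness encryption this correspondence runs in both directions. We ask how much algebraic structure the two sides need.

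#### NP-hardness of improper learning

An instance of Computational Gap Learning (CGL) [2] is a circuit that samples labeled examples. In a yes-instance, a small circuit predicts the label. In a no-instance, even much larger circuits do little better than guessing. A reduction to CGL is *half-Levin* if a witness for its input can be turned efficiently into a predictor.

▶ **Theorem 1** ([13], informal). *A language in* NP *has witness encryption secure against polynomial-size circuits exactly when one half-Levin reduction maps it to* CGL *for all polynomial gaps.*

Neither side is known to hold unconditionally. Goldberg and Kabanets do obtain unconditional hardness for circuits with access to a sampled oracle. Their oracle, taken from Huang, Ilango and Ren [17], implements an idealized multilinear map. They close by asking for new unconditional forms of witness encryption.

#### Witness encryption in ideal models

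In witness encryption [12], a sender encrypts a bit to a statement. Any witness decrypts it, and the bit is hidden if the statement is false. The primitive follows from indistinguishability obfuscation, and hence from several algebraic assumptions taken together [18].

Recent work has reduced the structure required. Following Barta, Ishai, Ostrovsky and Wu [3], Hair and Sahai [15, 16] constructed witness encryption for NP unconditionally in a generic group of prime order. Their proofs use new hardness-of-approximation theorems. They concern classical adversaries, since a quantum computer finds discrete logarithms in a generic group.

The next step down is a random oracle, which has no structure at all. It is usually regarded as a model of private-key cryptography. For instance, it does not yield public-key encryption with classical keys, even if ciphertexts are quantum [9, 21]. We show that it does yield witness encryption with quantum ciphertexts.

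### 1.1 Our Results

Throughout, $H$ is a uniformly random oracle that adversaries may query in superposition. Honest algorithms run in quantum polynomial time and query $H$ classically. Advice is independent of $H$ unless stated otherwise.

#### Unconditional witness encryption in the random oracle model

▶ **Theorem 2.** *Every* NP *relation has a witness encryption scheme with quantum ciphertexts in the quantum random oracle model. For security parameter $\lambda$:*

1. *for every oracle, every witness decrypts correctly with probability at least $1-2^{-\lambda}$;*
2. *on a false statement, every computationally unbounded adversary making at most $2^\lambda$ queries has advantage at most $2^{-\lambda}$.*

*A ciphertext consists of classical bits and qubits in the states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. Decryption measures each qubit separately.*

The proof uses no PCP or hardness of approximation. The construction also hides the predicate that a witness has to satisfy.

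▶ **Theorem 3.** *In the quantum random oracle model there are algorithms* Obf *and* Eval *for deterministic branching programs of size $\mathrm{poly}(\lambda)$, where* Obf *outputs a quantum state, with the following properties.*

1. *For every program $P$ and input $w$, $\mathsf{Eval}^H(\mathsf{Obf}^H(P),w)=P(w)$ except with probability $2^{-\lambda}$ over $H$ and the algorithms' randomness.*
2. *Let $P$ be a random program of known size, drawn together with quantum side information and independently of $H$. Suppose no algorithm given the side information finds an input accepted by $P$ with non-negligible probability. Then no adversary with the side information and polynomially many queries distinguishes one copy of $\mathsf{Obf}^H(P)$ from the maximally mixed state with non-negligible advantage.*

*Item 2 also holds when the algorithm and the adversary are both restricted to quantum polynomial time.*

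Hiding the predicate lets us pass to quantum witnesses. The earlier construction for QMA, due to Bartusek and Malavolta [5], relies on obfuscation of classical circuits together with lattice assumptions.

▶ **Theorem 4.** *Every promise problem in* QMA *has a witness encryption scheme with quantum ciphertexts in the quantum random oracle model, satisfying items 1 and 2 of Theorem 2. Decryption takes polynomially many copies of a witness. Ciphertexts consist of classical bits and single-qubit Pauli eigenstates.*

#### NP-hardness of improper learning with a uniformly random oracle

An example is now a quantum state with a classical label. Hypotheses are quantum oracle circuits over a fixed finite gate set, and the size of a circuit is the length of its description.

▶ **Theorem 5.** *A deterministic algorithm, given a 3-CNF $\varphi$ of length $n$ and an integer $k\ge1$, outputs in time $\mathrm{poly}(n,k)$ a quantum oracle circuit $\mathcal E$ that samples labeled states. Its oracle $H$ has a truth table of length $\mathrm{poly}(n)\cdot2^{O(k)}$, and the following hold.*

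1. *From a satisfying assignment one can compute, in time $\mathrm{poly}(n,k)$, a circuit $C$ such that for every $H$, $C^H$ predicts the label of $\mathcal E^H$ with probability at least $1-2^{-n}$.*
2. *If $\varphi$ is unsatisfiable, then with probability at least $1-2^{-2^k}$ over a uniformly random $H$, every $H$-oracle circuit of size at most $2^k$ predicts the label with probability less than $1/2+2^{-k}$. The circuit may depend on $H$.*

Taking $k=n$ gives one reduction for all polynomial gaps. Taking $k=O(\log n)$ makes the truth table short enough to give to the learner.

▶ **Corollary 6.** *There is a polynomial $s_1$ such that, for every constant $c\geq1$, the following task is* NP*-hard under quantum polynomial-time reductions.*

*The learner receives a uniformly random truth table $H$ of length $n^{O(c)}$, and labeled quantum states on which some $H$-oracle circuit of size $s_1(n)$ has error at most $2^{-n}$. With probability at least $2/3$, it must output an $H$-oracle circuit of size at most $s_1(n)^c$ with error at most $1/4$.*

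The corresponding results in [13, Theorem 12 and Corollary 13] have classical examples and a structured oracle.

#### Applications to encryption with classical keys

▶ **Theorem 7.** *Assume that quantum-secure one-way functions exist in the plain model. Then, in the quantum random oracle model, there is adaptively secure attribute-based encryption for circuits of any fixed polynomial size, with classical keys and quantum ciphertexts. Security is against quantum polynomial-time adversaries with classical key queries. The same holds for identity-based and public-key encryption.*

Whether one-way functions yield quantum public-key encryption with classical public keys was asked in [20], and black-box constructions are impossible [9, 21]. Theorem 7 avoids that impossibility by using the code of the one-way function in addition to the oracle.

▶ Remark 8. Our results do not settle the classical, oracle-free questions of [13]. Security is for one copy of each ciphertext, although independent encryptions compose by a hybrid argument. The oracle in Theorem 2 is unlikely to be removable while adversaries remain unbounded: such a scheme would reduce SAT to quantum state distinguishability and place NP in QSZK [28].

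### 1.2 Related Work

Writing a string in a secret basis goes back to Wiesner [29]. Lemma 20 is an uncertainty relation of the kind used for locking [11] and in the bounded quantum-storage model [10]. Broadbent and Lord [7] derive a one-time pad by hashing such a string. Ananth and Lin [1] recently used hidden bases to build time-lock puzzles in the quantum random oracle model, bypassing a classical impossibility. We do not know of an earlier construction of witness encryption from a random oracle alone.

Several classical ideas also appear. The subspaces attached to a branching program are essentially those of Pudlák and Rödl [25]. Mixing codeword symbols with random ones, so that only a correct input reveals a dependency, is the idea behind the generic-group conjunction obfuscator of Bishop et al. [6]. Detecting dependencies among long noisy symbols follows Metzner and Kapturowski [22], and decryption by a rank test appears in the candidate of [4].

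Our proofs use Zhandry's compressed oracle [30] and the salting argument of Chung, Guo, Liu and Qian [8]. For QMA we obfuscate a verifier's secret predicate, as in [5], using a version of the proof system of Morimae and Yamakawa [23]. The route from extractable witness encryption and signatures to attribute-based encryption is due to Goldwasser et al. [14].

### 1.3 Overview of Techniques

#### Proofs of Theorems 2 and 3

The basic object is a *token* with a vector $y$ as its payload. It consists of a random string $x$, written in a random basis $\theta\in\{0,1\}$, and the value $H(\theta,x)+y$. A receiver guesses the basis, measures, and removes the mask. A right guess gives $y$. A wrong guess gives a random vector, with no indication that the guess was wrong.

Each input variable gets many tokens. The payload of a token for variable $i$ with basis $\theta$ is random in a secret subspace indexed by $(i,\theta)$. On input $w$, the receiver tries basis $w_i$ on every token of variable $i$, and so recovers about half of the $m$ payloads. The subspaces selected by $w$ span slightly fewer than $m/2$ dimensions if $w$ is accepted, and slightly more if it is rejected. A linear dependency therefore signals acceptance.

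A classical token would list two candidate strings, and an adversary would try both. A quantum adversary can also try one basis, undo its query, and try the other. However, the compressed oracle records the queries that are currently in effect. Reading this record is a measurement of the tokens that outputs a short list. We show that no such measurement lists the true points of much more than half of the tokens. When it lists about half, their majority bases define an input. Unless the program accepts that input, the listed payloads are independent and uniform.

Two difficulties remain. First, different branches of a superposition may list different halves, whose union is dependent. Because the coefficients of the payloads are secret, these branches hardly interfere (Lemma 21). Second, the bound on the record holds only when the payloads are uniform. We transfer it to the real distribution one query at a time.

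#### Proof of Theorem 4

The sender includes single-qubit states through which the receiver teleports its witness. The teleportation outcomes form a classical proof, which a secret branching program checks. On a no-instance, accepted proofs exist but cannot be found from the qubits. We can therefore obfuscate the program.

#### Proofs of Theorems 5 and 7

Examples are encryptions of their labels, as in [13]. A fresh salt in each example handles hypotheses that depend on the oracle. For Theorem 7, a key is a signature on a policy, and our extractor turns an attack into a forgery.

## 2 Preliminaries

For $x\in\{0,1\}^\kappa$, let $|x\rangle_0$ be the computational basis state and $|x\rangle_1$ its Hadamard transform. States from different bases have inner product of absolute value $2^{-\kappa/2}$. All fields have characteristic two. Algorithms have finite registers, and we defer their measurements when analyzing them. The *advantage* of a distinguisher is the absolute difference of its two acceptance probabilities.

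### 2.1 Quantum Random Oracles

Let $Y=\mathbb F^m$. Its characters are $\chi_u(y)=(-1)^{\mathrm{Tr}\langle u,y\rangle}$ for $u\in Y$, where Tr is the trace to $\mathbb F_2$. A query to $G:X\to Y$ is the unitary
$$|p,u\rangle\mapsto\chi_u(G(p))\,|p,u\rangle .$$
An ordinary query to one bit of $G$ is a special case, up to a change of basis. For $D:X\to Y$, put $\chi_D(G)=\prod_p\chi_{D(p)}(G(p))$.

▶ **Lemma 9** ([30]). *A uniformly random $G$ is simulated exactly by a register holding a database $D:X\to Y$. The database is initially zero, and a query $|p,u\rangle$ adds $u$ to $D(p)$. After $k$ queries it has at most $k$ nonzero entries, and storing only these makes the simulation efficient. If the algorithm's state with oracle $G$ is $\sum_D\chi_D(G)\psi_D$, then measuring the database gives $D$ with probability $\|\psi_D\|^2$.*

This register is the uniform superposition over $G$, written in the Fourier basis.

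We view part of $H$ as $2^\kappa$ disjoint tables $H_\sigma$, indexed by a *salt* $\sigma\in\{0,1\}^\kappa$. The next lemma follows the salting argument of [8].

▶ **Lemma 10.** *Run an algorithm making $Q$ queries to $H$, and condition on any outcome of a measurement of its registers. Then choose $\sigma$ uniformly. Replacing $H_\sigma$ by an independent random table changes the joint state of the algorithm, $\sigma$ and $H$ by at most $2\sqrt{Q/2^\kappa}$ in trace distance.*

**Proof.** After conditioning, the purified state is still a superposition of databases with at most $Q$ nonzero entries. Let $\epsilon_\sigma$ be the weight of the databases that are nonzero somewhere on table $\sigma$. Then $\sum_\sigma\epsilon_\sigma\le Q$.

If $\epsilon_\sigma<1$, deleting those databases and renormalizing moves the state by $\sqrt{\epsilon_\sigma}$ in trace distance. In the resulting state, measuring the oracle gives a uniform $H_\sigma$ independent of everything else, so resampling has no effect. Resampling therefore moves the original state by at most $2\sqrt{\epsilon_\sigma}$. This bound is trivial when $\epsilon_\sigma=1$. Average over $\sigma$ and use concavity. ◀

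### 2.2 Witness Encryption

▶ **Definition 11** (following [12, 5]). *A witness encryption scheme with quantum ciphertexts consists of two quantum polynomial-time oracle algorithms. $\mathsf{Enc}^H(1^\lambda,z,b)$ outputs a state. $\mathsf{Dec}^H$ takes this state, the instance $z$ and a witness, and should output $b$. For a no-instance $z$, an adversary receives one encryption of $0$ or of $1$ and tries to distinguish them. Its advantage is computed over a uniformly random $H$.*

*For* QMA*, a witness is a state that the verifier accepts with probability at least $2/3$, and* Dec *receives polynomially many copies of it.*

### 2.3 Branching Programs and Subspaces

A deterministic branching program on $n$ variables is an acyclic graph with internal nodes $1,\dots,s$ and sinks acc and rej. It starts at node 1. Node $u$ reads the variable $\mathrm{var}(u)$ and, on value $b$, moves to $\mathrm{next}(u,b)$. We pad programs with unused nodes and variables as needed. A CNF has a program with one node for each occurrence of a literal.

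▶ **Lemma 12** (cf. [25]). *Given a program $P$, one can efficiently compute subspaces $U_{i,b}\subseteq\mathbb F^s$, for $i\in[n]$ and $b\in\{0,1\}$, such that $\sum_iU_{i,w_i}=\mathbb F^s$ if and only if $P(w)=0$.*

**Proof.** Let $e_1,\dots,e_s$ be the standard basis, and set $e_{\rm acc}=e_1$ and $e_{\rm rej}=0$. Let $U_{i,b}$ be spanned by the vectors $e_u-e_{\mathrm{next}(u,b)}$ with $\mathrm{var}(u)=i$. An input $w$ selects $s$ of these vectors, one per node.

If $P(w)=1$, the vectors on the computation path sum to $e_1-e_{\rm acc}=0$. The selected vectors are then dependent and do not span $\mathbb F^s$.

If $P(w)=0$, the vectors on that path sum to $e_1$. The vectors on the path from any node $u$ sum to $e_u$ or to $e_u-e_1$. So every $e_u$ is in the span. ◀

### 2.4 Local Hamiltonians and Signatures

▶ **Lemma 13** ([19]). *Fix a promise problem in* QMA *and a verifier for it. From an instance $z$ one can compute in polynomial time a list of signed Pauli operators on $h$ qubits, with average $A$, and rationals $a$ and $\gamma\ge1/\mathrm{poly}(|z|)$ such that:*

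- *if $z$ is a no-instance, then $\mathrm{tr}(A\rho)\le a-\gamma$ for every state $\rho$;*
- *from polynomially many copies of a witness for $z$, one can efficiently prepare a state $\rho$ with $\mathrm{tr}(A\rho)\ge a$.*

This is Kitaev's construction applied to the amplified verifier, with $\rho$ the history state. To obtain the list, expand the negated Hamiltonian in the Pauli basis. Round its coefficients to multiples of a small inverse polynomial, and repeat each term accordingly.

▶ **Lemma 14** ([26, 27]). *If quantum-secure one-way functions exist, then there is a classical signature scheme that is existentially unforgeable against quantum polynomial-time adversaries making adaptive classical signing queries.*

## 3 Proofs of Main Results

### 3.1 Encoding a branching program

Let $P$ have $n$ variables and $s$ nodes. The encoding has a length parameter $\kappa$ and an error parameter $\mu\geq1$. Set
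$$\Delta=48sn(n+\mu),\qquad d=4n\Delta,\qquad M=6sd,\qquad m=nM,$$
$$K=M/2+\Delta,\qquad N=nK+2,\qquad Z=N-sd .$$
We will use the following consequences:
$$K\ge3sd,\qquad Z\ge2,\qquad N-d\le \frac m2-n\Delta,\qquad \frac{\Delta}{M}=\frac1{24sn},\qquad\frac{\Delta^2}{2M}=n+\mu. \tag{1}$$

Write $\delta=2^{-\mu}$. Let $\mathbb F$ have $2^{2m+\mu+1}$ elements, so that $4^m/|\mathbb F|=\delta/2$, and let $Y=\mathbb F^m$. Each table $H_\sigma$ is a function $[m]\times\{0,1\}\times\{0,1\}^\kappa\to Y$.

Split $[m]$ into $n$ blocks of size $M$, and let $i(j)$ be the block containing $j$. Using Lemma 12, define
$$W_{i,b}=\mathbb F^Z\oplus U_{i,b}^{\oplus d}\subseteq\mathbb F^N .$$
The sum $\sum_iW_{i,w_i}$ equals $\mathbb F^N$ if $P(w)=0$, and has dimension at most $N-d$ if $P(w)=1$.

> **$\mathsf{Obf}^H(P)$.** Choose a salt $\sigma$ and a matrix $R\in\mathbb F^{m\times N}$ uniformly. Independently for each $j\in[m]$, choose uniform $\theta_j\in\{0,1\}$, $x_j\in\{0,1\}^\kappa$ and $v_j\in W_{i(j),\theta_j}$. Output
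> $$\sigma,\qquad \bigotimes_{j}|x_j\rangle_{\theta_j},\qquad c_j=H_\sigma(j,\theta_j,x_j)+Rv_j\quad(j\in[m]).$$
>
> **$\mathsf{Eval}^H(\cdot,w)$.** For each $j$, measure the $j$th register in basis $w_{i(j)}$, obtaining $x'_j$. Put $z_j=c_j+H_\sigma(j,w_{i(j)},x'_j)$. Output 1 if and only if the list $z_1,\dots,z_m$ is linearly dependent.

Both algorithms run in time $\mathrm{poly}(n,s,\kappa,\mu)$, and Eval does not use $P$. Let Mix be the maximally mixed state on all output registers of Obf. It can be prepared by choosing $\sigma,\theta,x,c$ uniformly.

For fixed $P$ and $\theta$, write $W_j=W_{i(j),\theta_j}$.

▶ **Definition 15.** *A set $S\subseteq[m]$ is* free *if some choice of vectors, one from $W_j$ for each $j\in S$, is linearly independent. It is* $k$-free *if $S\cup J$ is free whenever $|J|\le k$.*

*The tuple $v=(v_j)_j$ is* generic *if $(v_j)_{j\in S}$ is independent for every free $S$.*

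*A string $w$ is a* majority *of $S$ if, in each block $i$, at least half of the elements of $S$ have $\theta_j=w_i$.*

Subsets of $k$-free sets are $k$-free. The empty set is 2-free because $Z\ge2$.

▶ **Lemma 16.** *Suppose $S$ has at most $K$ elements in each block, and $P$ rejects some majority $w$ of $S$. Then $S$ is 2-free.*

**Proof.** Let $S^+=S\cup J$ with $|J|\le2$, so that $|S^+|\le N$. Every $W_j$ contains the summand $\mathbb F^Z$. If $|S^+|\le Z$, assign distinct basis vectors of that summand.

Otherwise $|S|>Z-2=nK-sd$. Each block then contains more than $K-sd\ge2sd$ elements of $S$. At least $sd$ of those in block $i$ have $\theta_j=w_i$.

Since $P(w)=0$, the second summand $\mathbb F^{sd}$ has a basis contained in $\bigcup_iU_{i,w_i}^{\oplus d}$. Assign these $sd$ vectors to distinct elements of $S$ with the matching block and basis. At most $N-sd=Z$ elements of $S^+$ remain. Give them distinct basis vectors of $\mathbb F^Z$. ◀

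▶ **Lemma 17.** *For every $\theta$, the tuple $v$ is generic except with probability $\delta/2$.*

**Proof.** Write each $v_j$ in coordinates for a basis of $W_j$. For a free $S$, some $|S|\times|S|$ minor of $(v_j)_{j\in S}$ is a nonzero polynomial of degree at most $m$ in these coordinates. The Schwartz–Zippel lemma and a union bound over $S$ give failure probability at most $m2^m/|\mathbb F|\le\delta/2$. ◀

▶ **Lemma 18.** *Fix $P$ and $w$.*

1. *If $P(w)=1$, then for every $H$, $\mathsf{Eval}^H(\mathsf{Obf}^H(P),w)=1$ with probability at least $1-\delta$.*
2. *For every $H$, $\mathsf{Eval}^H(\mathsf{Mix},w)=0$ with probability at least $1-\delta$.*
3. *If $P(w)=0$, then for a random $H$, $\mathsf{Eval}^H(\mathsf{Obf}^H(P),w)=0$ with probability at least $1-2\delta$.*

**Proof.** Let $S=\{j:\theta_j=w_{i(j)}\}$, a uniformly random subset of $[m]$. When Eval is run on $\mathsf{Obf}^H(P)$, we have $z_j=Rv_j$ for all $j\in S$.

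(1) These vectors lie in a space of dimension at most $N-d\le m/2-n\Delta$. By Hoeffding's inequality, $|S|>m/2-n\Delta$ except with probability $\exp(-2n\Delta^2/M)\le\delta$.

(2) The $c_j$ are uniform and independent of the measurement outcomes, so the $z_j$ are independent and uniform. Such $m$ vectors in $\mathbb F^m$ are linearly dependent with probability at most $2/|\mathbb F|\le\delta/2$.

(3) Except with probability $n\exp(-2\Delta^2/M)\le\delta$, each block contains at most $K$ elements of $S$. Then $S$ is free by Lemma 16. If $v$ is also generic, the vectors $Rv_j$ for $j\in S$ are independent and uniform. Each remaining $z_j$ is masked by its own oracle value, which Obf did not use. So all the $z_j$ are independent and uniform. The total error is at most $\delta+\delta/2+\delta/2$. ◀

### 3.2 Security and extraction

A *two-stage adversary* works as follows. The first stage $\mathcal A_1^H$ makes at most $Q_1$ queries and outputs a classical program $P$ and a register $\Sigma$. The second stage $\mathcal A_2^H$ receives $\Sigma$ and either $\mathsf{Obf}^H(P)$ or Mix. It makes $Q_2$ queries, padding if necessary, and outputs a bit.

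> **The extractor Ext.**
> 1. Run $\mathcal A_1$ with a simulated random oracle $H$.
> 2. Choose $\sigma,\theta,x,c$ and $k\in[Q_2]$ uniformly. Run $\mathcal A_2$ on $\Sigma$ and the state they describe. Answer queries to table $\sigma$ with a fresh database $D$, and all other queries with $H$.
> 3. After the $k$th query, measure $D$. Output a majority of $S=\{j:D(j,\theta_j,x_j)\ne0\}$.

The extractor runs the adversary once and never reads $P$. By Lemma 9 it is efficient if the adversary is.

▶ **Theorem 19.** *Suppose $1\le Q_2\le2^{\kappa/2}/(24sn)$. Let $p$ be the probability that $P$ accepts the output of* Ext. *Then the adversary's advantage is at most*
$$11\,Q_2\sqrt{p+2^{-\mu}}+4\sqrt{Q_1/2^\kappa}.$$
*The bound also holds if both the advantage and $p$ are conditioned on the outcome of a measurement made by $\mathcal A_1$.*

We need two lemmas. The first limits the number of tokens that a database can contain.

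▶ **Lemma 20.** *Let $\theta$ and $x$ be uniform. Apply to $\bigotimes_j|x_j\rangle_{\theta_j}$ a measurement, independent of $(\theta,x)$, whose outcome is a set $L$ of at most $Q\le2^{\kappa/2}/(24sn)$ triples. Let $S=\{j:(j,\theta_j,x_j)\in L\}$. Except with probability $\delta$, every block contains at most $K$ elements of $S$.*

**Proof.** Let $\{E_L\}$ be the POVM, and put $\eta=Q2^{-\kappa/2}$. Define
$$A_{j,L}=\sum_{(b,u):\,(j,b,u)\in L}|u\rangle_b\langle u|_b .$$
The Gram matrix of the vectors in this sum has at most $Q$ rows. Its diagonal entries are 1, and its other entries have absolute value at most $2^{-\kappa/2}$. Hence $\|A_{j,L}\|\le1+\eta$.

Averaging over $\theta$ and $x$ gives, for every $J\subseteq[m]$,
$$\Pr[J\subseteq S]=2^{-m\kappa}\sum_L\mathrm{tr}\Big(E_L\cdot\bigotimes_{j\in J}\frac{A_{j,L}}2\otimes\bigotimes_{j\notin J}I\Big)\le\Big(\frac{1+\eta}2\Big)^{|J|},$$
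because $\sum_L\mathrm{tr}(E_L)=2^{m\kappa}$.

We finish as in the generalized Chernoff bound of [24]. Let $X$ count the elements of $S$ in one block. For $t\ge0$, summing over the subsets $J$ of that block gives
$$\mathbb E\,(1+t)^X=\sum_Jt^{|J|}\Pr[J\subseteq S]\le\Big(1+t\cdot\frac{1+\eta}2\Big)^M .$$
The right side is the generating function of a binomial variable with mean $(1+\eta)M/2$. This mean is at most $M/2+\Delta/2$ by (1). Hoeffding's bound therefore applies to $X$:
$$\Pr[X>K]\le\exp\big(-\Delta^2/(2M)\big)=e^{-(n+\mu)}.$$
Take a union bound over the $n$ blocks. ◀

For the second lemma, fix $P$ and write $G$ for the table in use. Call the $m$ points $(j,\theta_j,x_j)$ *special*. Let $\omega$ consist of $\theta$, $x$, $c$ and the values of $G$ at all other points, chosen uniformly. A vector $y\in Y^m$ completes the table by
$$G(j,\theta_j,x_j)=c_j+y_j .$$

If $y_j=Rv_j$ for all $j$, which we write as $y=Rv$, this is the joint distribution of a random table and the output of Obf. If $y$ is uniform, the table is independent of $(\theta,x,c)$ and the state is Mix. So the two experiments differ only in the distribution of $y$.

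Let $f(\omega,y)$ take values in a Hilbert space, and expand it as
$$f(\omega,y)=\sum_{t\in Y^m}\hat f(\omega,t)\prod_j\chi_{t_j}(y_j).$$
Say that $f$ is *$k$-free* if $\hat f(\omega,t)\ne0$ only when $\mathrm{supp}(t)=\{j:t_j\ne0\}$ is $k$-free for the $\theta$ in $\omega$. Define a norm and a seminorm by
$$\|f\|_0^2=\mathbb E_{\omega,y}\|f(\omega,y)\|^2,\qquad 
\|f\|_1^2=\mathbb E_{\omega,v,R}\big[\mathbf 1[v\text{ generic}]\cdot\|f(\omega,Rv)\|^2\big],$$
where $y$ is uniform in the first expectation.

▶ **Lemma 21.** *If $f$ is 1-free, then $\big|\|f\|_1^2-\|f\|_0^2\big|\le\delta\,\|f\|_0^2$.*

**Proof.** We prove the bound for each fixed $\omega$ and drop $\omega$ from the notation. All vectors $t,t'$ below have 1-free support. Define
$$\mathrm{syn}_v(t)=\sum_jt_jv_j^{\mathsf T}\in\mathbb F^{m\times N}.$$
The sum $\sum_j\langle t_j,Rv_j\rangle$ is the entrywise inner product of $R$ and $\mathrm{syn}_v(t)$. Averaging over $R$ therefore gives
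$$\mathbb E_R\|f(Rv)\|^2=\sum_{t,t':\ \mathrm{syn}_v(t)=\mathrm{syn}_v(t')}\langle\hat f(t),\hat f(t')\rangle .$$

Say that $t$ *collides* if $\mathrm{syn}_v(t)=\mathrm{syn}_v(t')$ for some $t'\ne t$. If $v$ is generic, a fiber of $\mathrm{syn}_v$ contains at most one vector with each support, and so at most $2^m$ vectors. Using $2|\langle a,b\rangle|\le\|a\|^2+\|b\|^2$, we obtain for generic $v$
$$\Big|\mathbb E_R\|f(Rv)\|^2-\sum_t\|\hat f(t)\|^2\Big|\le2^m\sum_{t\text{ collides}}\|\hat f(t)\|^2 . \tag{2}$$

We claim that, for every fixed $t$,
$$\Pr_v[v\text{ is generic and }t\text{ collides}]\le2^m/|\mathbb F| . \tag{3}$$
Let $S=\mathrm{supp}(t)$, and fix a 1-free candidate $S'$ for $\mathrm{supp}(t')$. Put $V'=\mathrm{span}\{v_i:i\in S'\}$. If $S\subseteq S'$ and $v$ is generic, equal syndromes force $t=t'$.

Otherwise, pick $j\in S\setminus S'$ and a coordinate $a$ with $t_j[a]\ne0$. Row $a$ of a collision gives
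$$\sum_{i\in S}t_i[a]\,v_i\in V' . \tag{4}$$
Condition on all $v_i$ with $i\ne j$, which fixes $V'$. There are two cases.

- If $W_j\subseteq V'$, then $v$ is not generic, because $S'\cup\{j\}$ is free.
- If $W_j\not\subseteq V'$, the vectors $v_j\in W_j$ satisfying (4) form an empty set or a coset of the proper subspace $W_j\cap V'$. They have probability at most $1/|\mathbb F|$.

A union bound over $S'$ proves (3).

The coefficients $\hat f(t)$ do not depend on $v$. By (2) and (3), collisions contribute relative error at most $4^m/|\mathbb F|=\delta/2$. By Lemma 17, discarding non-generic $v$ contributes at most another $\delta/2$. ◀

**Proof of Theorem 19.** Apply Lemma 10 in each of the two experiments, after the first stage. At a total cost of $4\sqrt{Q_1/2^\kappa}$, we may replace $H_\sigma$ by a fresh random table $G$, as Ext does.

Now fix $P$, $\sigma$, the old oracle, and a pure state in a decomposition of $\Sigma$. The second stage becomes an algorithm making $Q=Q_2$ queries to $G$. We bound its advantage by $11Q\sqrt{p+\delta}$, where $p$ is the extractor's conditional success probability. The theorem then follows by concavity.

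Let $\psi_k(\omega,y)$ be the algorithm's state after $k$ queries. Then $\psi_k=T_k\psi_{k-1}$, where $T_k$ is a query followed by a fixed unitary. The map $T_k$ is unitary for each $(\omega,y)$, so it preserves both $\|\cdot\|_0$ and $\|\cdot\|_1$.

Let $\phi_k$ be obtained from $\psi_k$ by deleting the Fourier terms whose support is not 2-free. Put $\beta_k=\|\psi_k-\phi_k\|_0$. Since $\psi_0$ does not depend on $y$, we have $\phi_0=\psi_0$.

**Uniform payloads.** By Lemma 9 and Parseval's identity over the non-special values of $G$, the quantity $\beta_k^2$ is the probability that the set $S$ found by Ext after query $k$ is not 2-free.

For fixed $c$, running the algorithm and measuring the database is a measurement of the tokens that does not depend on $(\theta,x)$. By Lemma 20, some block contains more than $K$ elements of $S$ with probability at most $\delta$. If no block does and $S$ is not 2-free, then by Lemma 16 the program accepts the extractor's output. Hence $\frac1Q\sum_{k=1}^Q\beta_k^2\le p+\delta$, and
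$$B:=\sum_{k=1}^Q\beta_k\le Q\sqrt{p+\delta}. \tag{5}$$

**Real payloads.** As a function of $y$, the phase that a query applies to a basis state is either constant or $\pm\chi_u(y_j)$ for a single $j$. A query therefore adds at most one index to a Fourier support. It follows that
$$g_k=T_k\phi_{k-1}-\phi_k$$
is 1-free. Also $\|g_k\|_0\le\beta_{k-1}+\beta_k$, so Lemma 21 gives $\|g_k\|_1\le\frac32(\beta_{k-1}+\beta_k)$. From the identity
$$\psi_k-\phi_k=T_k(\psi_{k-1}-\phi_{k-1})+g_k$$
we conclude that $\|\psi_Q-\phi_Q\|_1\le3B$.

**Acceptance probabilities.** Let $\Pi$ be the accepting projector, and put $a_b=\|\Pi\psi_Q\|_b\le1$ for $b\in\{0,1\}$. The function $\Pi\phi_Q$ is 1-free and satisfies $\|\Pi\phi_Q\|_0\le1$. By Lemma 21,
$$|a_1-a_0|\le\|\psi_Q-\phi_Q\|_1+\big|\|\Pi\phi_Q\|_1-\|\Pi\phi_Q\|_0\big|+\beta_Q\le4B+\delta .$$

The algorithm accepts Mix with probability $a_0^2$. By Lemma 17, it accepts the output of Obf with probability within $\delta$ of $a_1^2$. Its advantage is at most $8B+3\delta$, which by (5) is at most $11Q\sqrt{p+\delta}$. ◀

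### 3.3 Witness encryption and obfuscation

For Theorems 2 and 4 we use the parameters
$$\mu=4\lambda+8,\qquad\kappa=2\lambda+2\lceil\log_2(24sn)\rceil .$$
If $Q_1=0$, $Q_2\le2^\lambda$ and $p\le2^{-\mu}$, Theorem 19 bounds the advantage by
$$11\sqrt2\cdot2^{\lambda-\mu/2}\le2^{-\lambda}. \tag{6}$$

#### 3.3.1 Proof of Theorem 2

Apply the Cook–Levin reduction to the instance. This gives a 3-CNF and an efficient map from witnesses to satisfying assignments. Let $P$ be the branching program of the formula.

> To encrypt 1, output $\mathsf{Obf}^H(P)$. To encrypt 0, output Mix. To decrypt, run Eval on the satisfying assignment.

Correctness follows from items 1 and 2 of Lemma 18. On a false statement $P$ accepts no input, so $p=0$ and (6) gives security. ◀

#### 3.3.2 Proof of Theorem 3

Take $\kappa=\lambda$ and $\mu=\lambda+1$. Item 1 follows from Lemma 18.

For item 2, let $\mathcal A_1$ output the program and its side information, so that $Q_1=0$. A polynomial $Q_2$ satisfies the hypothesis of Theorem 19 for all large $\lambda$. Steps 2 and 3 of Ext form an algorithm that receives only the side information, and it is efficient if the adversary is. So $p$ is negligible, and hence so is the advantage. ◀

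#### 3.3.3 Proof of Theorem 4

We use the following version of the proof system in [23], and include its proof for completeness.

▶ **Lemma 22.** *Fix a promise problem in* QMA. *Given $z$ and $1^\mu$, one can efficiently sample a branching program $P$ and a product $\xi$ of single-qubit Pauli eigenstates. The size of $P$ depends only on $z$ and $\mu$, and the following hold.*

1. *Given $\xi$ and polynomially many copies of a witness, one can efficiently find an input accepted by $P$ with probability at least $1-2^{-\mu}$.*
2. *If $z$ is a no-instance, every algorithm given $\xi$ finds such an input with probability at most $2^{-\mu}$.*

**Proof.** Take the list and the parameters $A,a,\gamma,h$ from Lemma 13. Let $r=\lceil8\mu/\gamma^2\rceil$.

In each of $r$ rounds, choose a uniformly random signed Pauli operator $O$ from the list and prepare $h$ EPR pairs. Measure the first half of the $i$th pair with the $i$th tensor factor of $O$, using the computational basis if that factor is the identity. Let $o\in\{\pm1\}$ be the sign of $O$ times the product of the outcomes at its non-identity factors. The second halves from all rounds form $\xi$.

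An input $\pi\in\{0,1\}^{2hr}$ names an $h$-qubit Pauli correction for each round. The *score* of a round is $o$ if the correction commutes with $O$, and $-o$ otherwise. The program accepts if the scores sum to at least $(a-\gamma/2)r$. Commutation is determined by a parity of bits of $\pi$. So the program needs only a parity bit and a counter, and has $O(hr^2)$ nodes.

Operations on the first halves commute with operations on $\xi$. We may therefore postpone choosing and measuring the operators $O$ until $\pi$ has been produced. The score of a round is then distributed as the result of applying its correction to the first halves and measuring a random $O$.

For item 1, teleport one copy of the state $\rho$ from Lemma 13 in each round, and output the teleportation corrections. The scores are independent and have mean at least $a$.

For item 2, condition on $\pi$ and on all earlier rounds. The next score has mean $\mathrm{tr}(A\rho')\le a-\gamma$ for some state $\rho'$.

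In both cases, the Azuma–Hoeffding inequality bounds the error by $\exp(-r\gamma^2/8)\le2^{-\mu}$. ◀

The scheme is as follows.

> Sample $(P,\xi)$ by Lemma 22. To encrypt 1, output $(\xi,\mathsf{Obf}^H(P))$. To encrypt 0, output $(\xi,\mathsf{Mix})$. To decrypt, obtain $\pi$ from $\xi$ and the witness, and run Eval on $\pi$.

By Lemmas 18 and 22, the decryption error is at most $2\cdot2^{-\mu}\le2^{-\lambda}$ for every oracle.

For security on a no-instance, let $\mathcal A_1$ be the sampler, with $\Sigma=\xi$. Steps 2 and 3 of Ext receive only $\xi$ from the sampler, so $p\le2^{-\mu}$ by Lemma 22. Now apply (6). ◀

### 3.4 NP-hardness of improper learning

#### 3.4.1 Proof of Theorem 5

Let $P$ be the program for $\varphi$, padded to $n$ variables and $s=n$ nodes. Put
$$\ell=2^k,\qquad\varepsilon=2^{-k},\qquad r=6\ell^2,\qquad\mu=n+4k+10 .$$
The number $q$ of oracle bits read by Obf is $\mathrm{poly}(n,k)$ and does not depend on $\kappa$. Let $Q_1=r(\ell+q)$, and choose the least $\kappa$ with
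$$2^{\kappa/2}\ge24n^2\ell\qquad\text{and}\qquad4\sqrt{Q_1/2^\kappa}\le\varepsilon/2 .$$
Then $\kappa=O(k+\log n)$. The tables $H_\sigma$ have total length $\mathrm{poly}(n)\cdot2^{O(k)}$.

> $\mathcal E^H$ chooses a uniform label $b$. The example is $\mathsf{Obf}^H(P)$ if $b=1$, and Mix if $b=0$.

**Completeness.** For a satisfying assignment $w$, let $C$ be the circuit $\mathsf{Eval}(\cdot,w)$. By Lemma 18, its error is at most $2^{-n}$ for every $H$.

**Soundness.** Let $\varphi$ be unsatisfiable. Fix a circuit $C$ of size at most $\ell$, and let $\alpha(H)$ be its success probability. Following [8], we bound $\mathbb E_H\,\alpha(H)^r$. This is the probability that $C$ succeeds on $r$ independent examples drawn with the same oracle.

Consider one of these trials, conditioned on success in all earlier ones. Apply the conditioned form of Theorem 19, with $\mathcal A_1$ running the earlier trials and $\mathcal A_2=C$. Here $p=0$, so the advantage is at most
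$$11\ell\cdot2^{-\mu/2}+\varepsilon/2\le\varepsilon .$$
The trial therefore succeeds with conditional probability at most $(1+\varepsilon)/2$. Hence $\mathbb E_H\,\alpha(H)^r\le((1+\varepsilon)/2)^r$. By Markov's inequality and $\varepsilon\le1/2$,
$$\Pr_H\Big[\alpha(H)\ge\frac12+\varepsilon\Big]\le\Big(\frac{1+\varepsilon}{1+2\varepsilon}\Big)^r\le e^{-\varepsilon r/2}\le2^{-3\ell}.$$
There are at most $2^{\ell+1}\le2^{2\ell}$ circuits of size at most $\ell$. A union bound proves item 2. ◀

#### 3.4.2 Proof of Corollary 6

Let $s_1(n)$ bound the size of the predictor in Theorem 5 for all $k\le n$. Given $c$, take $k=\lceil c\log_2s_1(n)\rceil+3$. This is at most $n$ for large $n$.

The reduction samples the whole table $H$ and runs the learner on examples from $\mathcal E^H$. It accepts if the hypothesis has the allowed size and succeeds on more than an $11/16$ fraction of $n$ fresh examples.

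If $\varphi$ is satisfiable, then with probability at least $2/3$ the hypothesis has success probability at least $3/4$. If $\varphi$ is unsatisfiable, then with overwhelming probability every hypothesis of the allowed size has success probability below $5/8$. Hoeffding's inequality shows that the test separates these cases, and repetition reduces the error. ◀

### 3.5 Encryption with classical keys

In attribute-based encryption, a key is issued for a circuit $C$ and a ciphertext for a public attribute $u$. The key should decrypt whenever $C(u)=1$. In the adaptive security game, the adversary sees the public key, chooses $u$, and tries to distinguish encryptions of 0 and 1. It may request keys before and after choosing $u$, provided that every requested circuit rejects $u$.

**Proof of Theorem 7.** Use the signature scheme of Lemma 14. The public key is a verification key $vk$, and the master key is the signing key. The key for $C$ is a signature on its description, padded to the fixed size bound.

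Signature verification makes no oracle calls. The Cook–Levin reduction therefore gives a 3-CNF $\varphi_{vk,u}$ of fixed polynomial size for the condition
$$\mathsf{Ver}(vk,C,\mathit{sig})=1\quad\text{and}\quad C(u)=1 .$$
Its satisfying assignments and the pairs $(C,\mathit{sig})$ meeting this condition can be computed efficiently from each other. Encrypt and decrypt as in Section 3.3.1, using this formula and $\kappa=\mu=\lambda$. Correctness follows from Lemma 18.

Suppose a polynomial-time attacker has non-negligible advantage. Together with the key authority, it forms a two-stage adversary whose first stage ends when $u$ is chosen. The authority refuses later requests for circuits that accept $u$. By Theorem 19, Ext outputs a satisfying assignment of $\varphi_{vk,u}$ with non-negligible probability.

The extractor runs the adversary once and inspects only the simulated oracle. A forger can therefore run it without the signing key, forwarding key requests to a signing oracle. The assignment yields a valid signature on a circuit that accepts $u$. No such circuit was signed, which contradicts Lemma 14.

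Equality tests as policies give identity-based encryption. A single key for the constant-1 circuit gives public-key encryption. ◀

## 4 Concluding Remarks

With quantum ciphertexts, a random oracle suffices for witness encryption for NP and QMA. Conjugate coding limits the receiver to one basis per token at a time, and the oracle makes that limit effective against every adversary with a bounded number of queries.

The main open question is whether the oracle can be replaced by a hash function whose security follows from a standard assumption. This would give quantum witness encryption in the plain model, and with it conditional NP-hardness of improperly learning quantum circuits without oracles. It is also open whether Theorem 3 extends from branching programs to circuits without computational assumptions.

Our argument depends on the examples being quantum. For classical examples and ordinary Boolean circuits, the NP-hardness question studied by Goldberg and Kabanets remains open.
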